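\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{times}
\usepackage{a4wide}

\renewcommand{\thesubsubsection}{\arabic{subsubsection}}

\def \RR {\mathbb R}
\def \EE {\mathbb E}
\def \PP {\mathbb P}
\def \eps {\varepsilon}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Tail domination for multilinear polynomials \\ from a gap between Laplace transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be an arbitrary real multilinear polynomial of degree $d$. We prove that the proportion of the discrete cube on which $P \geq 0$ is at most $(2d)^{Cd}$ times the Gaussian measure of $\{P \geq 0\}$. Neither homogeneity nor small influences are assumed, and a factor exponential in $d$ is unavoidable. This is a special case of a general comparison theorem. The signs may be replaced by independent variables with values in a compact interval, and the Gaussian law by any law which has a finite Laplace transform and charges both sides of the interval, provided that the Laplace transforms of the former are smaller than that of the latter by a relative amount of order $\min(\lambda^4,1)$. For identically distributed variables, the inequality between the Laplace transforms (without the gap) is necessary.
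\end{abstract}

\subsubsection{}
When can the tails of a polynomial in independent random variables be bounded by those of the same polynomial in other, more tractable variables, without moving the threshold? We show that for multilinear polynomials in bounded variables this is decided, apart from borderline cases, by one-dimensional Laplace transforms.

\medskip
Let $d \geq 1$, and consider a multilinear polynomial with real coefficients,
\[ P(x) = \sum_{\#(S) \leq d} c_S \prod_{i \in S} x_i~, \qquad x \in \RR^n~. \]
Suppose for the moment that $X$ is uniform on $\{-1,1\}^n$, and let $a_r$ be an $e^{-r}$-quantile of $P(X)$, so that $\PP(P(X) > a_r) \leq e^{-r} \leq \PP(P(X) \geq a_r)$. Bonami's inequality \cite[Chapter 9]{O} bounds $a_r$ by $C_d r^{d/2} \|P(X)\|_2$ for $r \geq 1$. Klartag and Sodin \cite{KS}, answering a question of Keller and Klein, obtained the local estimate
\begin{equation}\label{eq:KS}
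a_{r+1} - a_r \leq C^d \left( \frac rd + 1 \right)^{\frac d2 - 1} \|P(X)\|_2 \qquad (r \geq 1)~;
\end{equation}
see \cite{DL, KK} for $d=1$. Thus a constant factor in the probability costs little in the threshold, whereas a constant factor in the threshold may cost a power of the probability. We look for a comparison which is accurate on the local scale of (\ref{eq:KS}).

Let $G$ be a standard Gaussian vector in $\RR^n$. For $d = 1$, the inequality $\PP(P(X) \geq t) \leq C\, \PP(P(G) \geq t)$ was proved by Pinelis \cite{P94}, who thereby settled a conjecture of Eaton \cite{E74}. The best constant is found in \cite{BD}, and non-symmetric bounded summands are treated in \cite{P06}. The paper \cite{P94} also compares the length of an orthogonal projection of $X$ with that of $G$. In higher degree there are tail comparisons in which the threshold is divided by a constant \cite{dMS}, and an upper bound for homogeneous polynomials with the best exponent in terms of the variance \cite{M}. The invariance principle \cite{MOO} keeps the threshold, but it requires small influences, and its error is additive. Our first result applies to every polynomial threshold function, however small its measure.

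\begin{theorem}\label{thm:gauss}
Let $X_1, \ldots, X_n$ be independent centred random variables, each taking values in an interval of length $2$ (for example, symmetric signs). Then for every multilinear polynomial $P$ of degree at most $d$ and every $t \in \RR$,
\begin{equation}\label{eq:gauss}
\PP(P(X) \geq t) \leq (2d)^{Cd}\, \PP(P(G) \geq t)~,
\end{equation}
where $C>0$ is a universal constant.
\end{theorem}

\noindent For signs, $P(x) = x_1 \cdots x_d$ and $t=1$, the two probabilities are $\frac12$ and at most $\frac12 (2/\pi)^{d/2}$. So the exponent of the factor $e^{Cd \log 2d}$ is optimal up to the logarithm. Theorem~\ref{thm:gauss} is a special case of the following statement, which is our main result.

\begin{theorem}\label{thm:main}
Let $\eta$ be a random variable with $\EE e^{\lambda \eta} < \infty$ for all $\lambda \in \RR$. Let $J$ be a compact interval such that $\PP(\eta < \min J) > 0$ and $\PP(\eta > \max J) > 0$, and let $0 < \alpha < 1$. Let $X_1, \ldots, X_n$ be independent random variables with values in $J$ such that
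\begin{equation}\label{eq:gap}
\EE e^{\lambda X_i} \leq \left(1 - \alpha \min(\lambda^4, 1) \right) \EE e^{\lambda \eta} \qquad (\lambda \in \RR)~,
\end{equation}
and let $Y_1, \ldots, Y_n$ be independent copies of $\eta$. Then for every multilinear polynomial $P$ of degree at most $d$ and every $t \in \RR$,
\begin{equation}\label{eq:main}
\PP(P(X) \geq t) \leq (2d)^{Cd}\, \PP(P(Y) \geq t)~,
\end{equation}
where $C$ depends only on $J$, $\alpha$ and the law of $\eta$. If, in addition, $\Var X_i \leq \Var \eta - \alpha$ for all $i$, then $(2d)^{Cd}$ may be replaced by $C^d$.
\end{theorem}

Condition (\ref{eq:gap}) is close to being necessary. Suppose that the $X_i$ are identically distributed, and that (\ref{eq:main}) holds for $P(x) = \pm(x_1 + \cdots + x_n)$ with a factor $A$ independent of $n$ and $t$. Integration in $t$ gives $(\EE e^{\lambda X_1})^n \leq A (\EE e^{\lambda \eta})^n$, whence
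\begin{equation}\label{eq:nec}
\EE e^{\lambda X_1} \leq \EE e^{\lambda \eta} \qquad (\lambda \in \RR)~.
\end{equation}
For Gaussian $\eta$, conditions of this kind are known to govern the one-sided comparison of densities in the central limit theorem \cite{BG}.

\medskip
The classical argument \cite{E70, P94} starts from $\EE (P(X) - s)_+^3 \leq \EE (P(G) - s)_+^3$, which for signs holds in every degree, and then uses the regularity of the Gaussian tail. A general polynomial has no such regularity. For instance, $\eps G_1^3 - G_1^2$ is a limit in law of multilinear cubics. It is non-negative with probability $p = \PP(G_1 \geq 1/\eps)$, while for small $\eps$ the bounds obtained from its truncated third moments are all at least $c p^{1/7}$.

We therefore measure $P$ against its own derivatives. Section~\ref{s:weights} provides a comparison of the moments of $P_+/N$, where $N(x)$ is an $\ell^4$-norm of all the derivatives of $P$ near $x$. This misses the points at which $0 \leq P \ll N$. In Section~\ref{s:test} we construct test functions whose support extends beyond $\{P \geq 0\}$, and we bound the cost of enlarging the support by their fourth derivatives. In Section~\ref{s:proof} this cost is paid for by deforming the laws of the variables. Corollaries are collected in Section~\ref{s:cor}. The use of positive fourth derivatives goes back to Eaton \cite{E70}. The device of absorbing the errors of a coordinatewise replacement into a sum over derivatives comes from global hypercontractivity \cite{KLLM}, and cut-offs built from the derivatives of a polynomial appear in work on pseudorandomness \cite{K, OST}.

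\subsubsection{}\label{s:weights}
We begin the proof of Theorem~\ref{thm:main} with some conventions. Apply the same affine map to all the variables, and decrease $\alpha$ accordingly. We may then assume that $J \subset (-1,1)$, and that for some $0 < \rho \leq 1/3$, $R_0 \geq 2$ and $p>0$,
\begin{equation}\label{eq:supp}
\PP(b_3 \leq \eta \leq R_0) \geq p~, \qquad \PP(b_3 \leq -\eta \leq R_0) \geq p~, \qquad \text{where } b_j = 1 + j \rho~.
\end{equation}
Until the end of Section~\ref{s:proof}, the positive constants $c, C$ and those implicit in $O(\cdot)$ may depend on $J$, $\alpha$ and the law of $\eta$, but not on $n$, $d$, $P$ or the $X_i$. For a vector or a tensor, $\|\cdot\|$ is always the $\ell^4$-norm of its entries, and $\sum u^i v^j$ stands for $\sum_l u_l^i v_l^j$.

Call a random variable $\xi$ {\em admissible} if $|\xi| \leq b_2$ and $\xi$ satisfies (\ref{eq:gap}) with $\alpha/2$ in place of $\alpha$.

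\begin{lemma}\label{lem:mom}
Let $\xi$ be admissible, and put $\Delta_j = \EE \eta^j - \EE \xi^j$ and $\delta = \Delta_2$. Then $\Delta_1 = 0$, $0 \leq \delta \leq C$, $|\Delta_3| \leq C \sqrt{\delta}$, and
\begin{equation}\label{eq:mom}
\EE e^{\lambda \eta} - \EE e^{\lambda \xi} \geq c\, (\delta \lambda^2 + \lambda^4) \qquad (|\lambda| \leq 1)~.
\end{equation}
\end{lemma}

\begin{proof}
For $|\lambda| \leq 1$ the left-hand side of (\ref{eq:mom}) equals $\Delta_1 \lambda + \delta \lambda^2/2 + \Delta_3 \lambda^3/6 + O(\lambda^4)$, and it is at least $c \lambda^4$. Hence $\Delta_1 = 0$, $0 \leq \delta \leq \EE \eta^2$ and $|\Delta_3 \lambda| \leq 3\delta + C \lambda^2$. Optimising over $\lambda$ gives the bound on $\Delta_3$. It follows that the left-hand side is also at least $\delta \lambda^2/4 - C \lambda^4$. A convex combination of the two lower bounds yields (\ref{eq:mom}).
\end{proof}

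A {\em weight} is a positive function on $\RR$ of the form $N(s) = \|u + sv\|$, with $u,v$ finite-dimensional vectors, such that $\gamma(s) := \|v\|/N(s) \leq 1$ for all $s$. By the triangle inequality, and by H\"older's inequality applied to the derivatives of $N^4$,
\begin{equation}\label{eq:weight}
N(s') \leq (1 + |s - s'|) N(s)~, \qquad |(N^{-k})^{(j)}| \leq C_k\, \gamma^j N^{-k} \quad (j \leq 4)~.
\end{equation}
We write $p_j = N(0)^{-4} \sum u^{4-j} v^j$, so that $p_4 = \gamma(0)^4$. By Cauchy--Schwarz,
\begin{equation}\label{eq:pj}
p_1^2 \leq p_2~, \qquad p_2^2 \leq p_4~, \qquad p_3^2 \leq p_2 p_4~.
\end{equation}

\begin{lemma}\label{lem:step}
There is $k_0$, depending only on $J$, $\alpha$ and the law of $\eta$, such that the following holds for every integer $k \geq k_0$. Let $\xi$ be admissible, $\delta = \EE \eta^2 - \EE \xi^2$, let $q$ be an affine function and $N$ a weight. Then $F = q_+^k N^{-k}$ satisfies
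\[ \EE F(\xi) \leq \left( 1 + C_k (\delta p_2 + p_4) \right) \EE F(\eta)~. \]
\end{lemma}

\begin{proof}
In this proof only the constants with subscript $k$ depend on $k$. Assume that $N(0) = 1$, and put $f = q_+^k$, $W = N^{-k}$, $\gamma = \gamma(0)$ and $\mathcal E = \delta p_2 + p_4$. Since $f$ is monotone, (\ref{eq:supp}) and (\ref{eq:weight}) give
\begin{equation}\label{eq:crude}
\EE F(\xi) \leq C_k\, \EE F(\eta)~.
\end{equation}
As $\mathcal E \geq \gamma^4$, we may thus assume that $\gamma$ is smaller than any prescribed constant $c_k$. We may also multiply $q$ by a positive number, and discard the case of a non-positive constant $q$. Three cases remain. They involve a small number $\lambda_0 \leq 1$ and large numbers $\Lambda$ and $R \geq R_0$, chosen in this order, before $k_0$.

\smallskip\noindent
{\em Case 1: $q(s) = 1 + \lambda s/k$ with $|\lambda| \leq \lambda_0$.} Let $\Gamma = \delta \lambda^2 + \lambda^4$. For $j \leq 5$ we have $f^{(j)}(0) = (1 + O(1/k)) \lambda^j$ and $|f^{(j)}(s)| \leq |\lambda|^j e^{|s|}$. By Taylor's formula and Lemma~\ref{lem:mom},
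\begin{equation}\label{eq:unweighted}
\EE f(\eta) - \EE f(\xi) = \EE e^{\lambda \eta} - \EE e^{\lambda \xi} + O(\Gamma/k + |\lambda|^5) \geq c\, \Gamma~,
\end{equation}
if $\lambda_0$ is small and $k$ is large. Now let $\varphi = F - f = f \cdot (W-1)$. By (\ref{eq:pj}), the first three derivatives of $W$ at the origin are bounded by $C_k \sqrt{p_2}$, $C_k p_2$ and $C_k \sqrt{p_2 p_4}$ respectively. By (\ref{eq:weight}),
\[ |\varphi^{(4)}(s)| \leq C_k (1 + |s|)^{k+4} e^{|s|} (\gamma |\lambda|^3 + \gamma^4)~. \]
Expanding $\varphi$ to third order, we find that $|\EE \varphi(\eta) - \EE \varphi(\xi)|$ is at most $C_k$ times
\[ \delta \left( |\lambda| \sqrt{p_2} + p_2 \right) + \sqrt\delta \left( \lambda^2 \sqrt{p_2} + |\lambda| p_2 + \sqrt{p_2 p_4} \right) + \gamma |\lambda|^3 + \gamma^4~. \]
Each of these seven terms is bounded by $\Gamma^a \mathcal E^{1-a}$ for some $a \in \{0, \frac12, \frac34\}$. By (\ref{eq:unweighted}) and Young's inequality, $\EE F(\eta) - \EE F(\xi) \geq - C_k \mathcal E$. This suffices, since $\EE F(\eta) \geq c_k$ by (\ref{eq:crude}).

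\smallskip\noindent
{\em Case 2: $q(s) = a \pm s$ with $a \leq k/\Lambda$.} We may assume that $a + b_2 > 0$, as otherwise $F(\xi)=0$. For $k \geq 2 \Lambda$,
\[ \left( \frac{a + b_3}{a + b_2} \right)^k \geq \left( 1 + \frac{\rho \Lambda}{2k} \right)^k \geq \frac{\rho \Lambda}{2}~. \]
Take $\Lambda = 4/(\rho p)$. Then (\ref{eq:supp}) shows that
\begin{equation}\label{eq:strict}
\EE f(\xi) \leq (1 - c)\, \EE f(\eta) 1_{\{|\eta| \leq R\}}~,
\end{equation}
with $c = 1/2$. Since $|W - 1| \leq C_k \gamma$ on $[-R,R]$, we get $\EE F(\xi) \leq \EE F(\eta)$ for small $\gamma$.

\smallskip\noindent
{\em Case 3: $q(s) = 1 + \lambda s/k$ with $\lambda_0 \leq |\lambda| \leq \Lambda$.} With $c = \alpha \lambda_0^4/4$ we have $\EE f(\xi) \leq \EE e^{\lambda \xi} \leq (1 - 2c) \EE e^{\lambda \eta}$. If $R$ and then $k_0$ are large enough, $\EE f(\eta) 1_{\{|\eta| \leq R\}} \geq (1-c) \EE e^{\lambda \eta}$ for all $|\lambda| \leq \Lambda$. So (\ref{eq:strict}) holds, and we conclude as in Case 2.
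\end{proof}

\subsubsection{}\label{s:test}
Next we construct the test functions, first along a line. Let $\ell(s) = u + sv$ be a vector-valued affine function which never vanishes, and let $q(s)$ be its first coordinate. For a positive integer $K$ set
\begin{equation}\label{eq:f}
M = \|\ell\|~, \qquad h = M + 2q~, \qquad f = \left( \frac{h_+^4}{M} \right)^K~.
\end{equation}
Thus $h$ is convex, $h \leq 3M$, and $f>0$ wherever $q > -M/2$. We also define
\[ D(s) = \min_{\lambda \in \RR} \|v - \lambda \ell(s)\|^4 \qquad \text{and, where $h>0$,} \qquad g = \frac{D}{h M^3} + \frac{\|v\|^4}{M^4}~. \]

\begin{lemma}\label{lem:four}
If $K$ exceeds a universal constant, then $f$ is convex and of class $C^4$, $f^{(4)} \geq 0$, and
\begin{equation}\label{eq:interp}
|f^{(j)}| \leq C f^{1 - j/4} (f^{(4)})^{j/4} \qquad (j = 1,2,3)~.
\end{equation}
Moreover, wherever $h > 0$,
\begin{equation}\label{eq:four}
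f^{(4)} \geq c f \left[ (h'/h)^4 + (h''/h)^2 + g \right]~.
\end{equation}
\end{lemma}

\begin{proof}
All constants in this proof are universal. For $K \geq 2$ the function $f$ is $C^4$ and vanishes with four derivatives where $h \leq 0$. So fix a point $s$ with $h(s) > 0$, and put
\[ \tau = \frac{M'}{M}~, \qquad w = v - \tau \ell~, \qquad m_j = M^{-4} \sum \ell^{4-j} w^j~. \]
Then $m_1 = 0$, $m_3^2 \leq m_2 m_4$, and, since $\ell(s+t) = (1 + \tau t) \ell + t w$,
\begin{equation}\label{eq:expand}
\frac{M(s+t)^4}{M(s)^4} = (1 + \tau t)^4 + 6 m_2 t^2 (1 + \tau t)^2 + 4 m_3 t^3 (1 + \tau t) + m_4 t^4~.
\end{equation}
Taking the fourth root and expanding in $t$, we obtain
\begin{equation}\label{eq:Mder}
\frac{M''}{M} = 3 m_2~, \quad \frac{M'''}{M} = 6 m_3 - 9 \tau m_2~, \quad \frac{M^{(4)}}{M} = 6 m_4 - 48 \tau m_3 + 36 \tau^2 m_2 - 81 m_2^2~.
\end{equation}
Let $L = M/h \geq 1/3$ and $\mu = K(4L - 1)$, so that $KL \leq \mu \leq 4KL$. Let $\phi = \log f = K(4 \log h - \log M)$, and define
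\[ A_1 = \phi'~, \quad A_2 = 3 \mu m_2 + \tfrac34 K \tau^2~, \quad A_3 = 6 \mu m_3~, \quad A_4 = 6 \mu m_4~, \quad R = (A_1^4 + A_2^2 + A_4)^{1/4}~. \]
Note that $A_3^2 \leq 2 A_2 A_4$, that $h'/h = (\tau + A_1/K)/4$, and that $h^{(j)}/h = L M^{(j)}/M$ for $j \geq 2$. Consequently,
\begin{equation}\label{eq:sizes}
|\tau| + \frac{|h'|}{h} \leq \frac{C R}{\sqrt K}~, \qquad L |m_j| + \frac{|M^{(j)}|}{M} + \frac{|h^{(j)}|}{h} \leq \frac{C R^j}{K} \quad (j = 2,3,4)~.
\end{equation}
A direct computation gives
\[ \phi'' = 3 \mu m_2 + K \tau^2 - 4K (h'/h)^2 = A_2 - \frac{\tau A_1}{2} - \frac{A_1^2}{4K}~. \]
In particular $f''/f = A_1^2 + \phi'' \geq 0$. For $j = 3,4$, the difference $\phi^{(j)} - \mu M^{(j)}/M$ is $K$ times a linear combination of products of at least two of the ratios $h^{(i)}/h$, $M^{(i)}/M$, of total order $j$. By (\ref{eq:sizes}), each such product is $O(R^j K^{-3/2})$. Together with (\ref{eq:Mder}), this shows that $\phi^{(j)} = A_j + O(R^j/\sqrt K)$ for $1 \leq j \leq 4$. Hence $|f^{(j)}| \leq C R^j f$, and
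\[ \frac{f^{(4)}}{f} = A_1^4 + 6 A_1^2 A_2 + 3 A_2^2 + 4 A_1 A_3 + A_4 + O(R^4/\sqrt K)~. \]
Now $4 |A_1 A_3| \leq 4 |A_1| \sqrt{2 A_2 A_4} \leq 9 A_1^2 A_2 + \frac89 A_4$, and $A_1^4 - 3 A_1^2 A_2 + 3 A_2^2 \geq (A_1^4 + A_2^2)/10$. Therefore $f^{(4)} \geq R^4 f/20$ for large $K$, which proves (\ref{eq:interp}). It also proves (\ref{eq:four}), by (\ref{eq:sizes}) and the inequalities $D \leq m_4 M^4$ and $\|v\|^4 \leq 8 (\tau^4 + m_4) M^4$.
\end{proof}

From now on we fix $K$ so large that Lemma~\ref{lem:four} applies and $k := 3K \geq \max(k_0,4)$. The constants may depend on $K$. We shall need to control $fg$ even at the endpoints of the support of a measure, where the relevant Peano kernel vanishes.

\begin{lemma}\label{lem:edge}
Suppose that $\omega \|v\| \leq M(s)$ for all $s$, where $0 < \omega \leq 1$. Let $b \geq 1$. If $|s_0| \leq b$ and $h(s_0) > 0$, then
\[ \omega^3 f(s_0) g(s_0) \leq C \int_{-b}^b f^{(4)}(s) (b - |s|)^2 ds~. \]
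\end{lemma}

\begin{proof}
By reflection and scaling we may assume that $s_0 \leq 0$ and $M(s_0) = 1$. We use the variable $t = s - s_0$ on the interval $I = [0, \omega/4]$, where $b - |s| \geq t$ and $\frac34 \leq M \leq \frac54$. Write $h_0, D_0$ for the values at $t=0$. The minimiser $\lambda$ in the definition of $D(t)$ satisfies $|\lambda| \leq 2/\omega$, and $v - \lambda \ell(t) = (1 - \lambda t) v - \lambda \ell(0)$. Hence $D \geq D_0/16$ on $I$. By (\ref{eq:four}), at the points of $I$ where $h \geq h_0/2$,
\begin{equation}\label{eq:dens}
f^{(4)} \geq c\, h_0^{4K} \left[ (h'/h_0)^4 + (h''/h_0)^2 + D_0/h_0 + \|v\|^4 \right]~.
\end{equation}
We have to show that
\begin{equation}\label{eq:goal}
\int_I f^{(4)} t^2 dt \geq c\, \omega^3 h_0^{4K} \left( D_0/h_0 + \|v\|^4 \right)~.
\end{equation}
The set $\{t \in I : h \leq h_0/2\}$ is an interval. If it is empty or has length at most $\omega/8$, then (\ref{eq:goal}) follows from the last two terms in (\ref{eq:dens}).

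Otherwise, let $t_1 > 0$ be its left endpoint and let $t_2 = t_1 + \omega/8$. Then $h(t_2) \leq h(t_1) = h_0/2$. Since $m_3^2 \leq m_2 m_4$, the right-hand side of (\ref{eq:expand}) is at least $(1 + \tau t)^4 + m_4 t^4/3$. We apply this at the point $t_1$ with increment $\omega/8$, noting that $|\tau| \leq 1/\omega$, and get $h(t_2) \geq h(t_1) + \frac\omega8 h'(t_1) + c\, \omega^4 D_0$. Thus $-h'(t_1) \geq c\, \omega^3 D_0$. Integration by parts gives
\begin{equation}\label{eq:parts}
\frac{h_0}{2} = t_1 |h'(t_1)| + \int_0^{t_1} t\, h''(t)\, dt~.
\end{equation}
If the first term is at least $h_0/4$, then $|h'| \geq h_0/(4 t_1)$ on $[0,t_1]$, by convexity. If the second one is, then $\int_0^{t_1} (h'')^2 t^2 dt \geq h_0^2/(16 t_1)$. In both cases (\ref{eq:dens}) yields $\int_I f^{(4)} t^2 dt \geq c\, h_0^{4K}/t_1$. Finally, $1/t_1 \geq 1/\omega \geq \omega^3 \|v\|^4$, and by (\ref{eq:parts}) also $1/t_1 \geq 2 |h'(t_1)|/h_0 \geq c\, \omega^3 D_0/h_0$. This proves (\ref{eq:goal}).
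\end{proof}

Now let $P \neq 0$ be a multilinear polynomial of degree at most $d$. Write $\nabla^j P$ for the tensor $(\partial_{i_1} \cdots \partial_{i_j} P)$, indexed by all ordered $j$-tuples. For $0 < \eps \leq 1$ consider the vector
\[ \ell_\eps(x) = \left( P(x),\; d^{-1/4} \eps \nabla P(x),\; \ldots,\; d^{-1/4} \eps^d \nabla^d P(x) \right)~. \]
It is affine in each variable, and it never vanishes, since some derivative of $P$ is a non-zero constant. Define $M_\eps$, $h_\eps$ and $f_\eps$ by (\ref{eq:f}), with $q = P$. As $\eps \to 0$, the function $f_\eps$ tends to $f_0 := 81^K P_+^k$, locally uniformly in $x$.

\begin{proposition}\label{prop:grow}
Let $0 < \eps \leq 1$ and $b \geq 1$. Then for all $x \in [-b,b]^n$,
\[ \frac{\partial f_\eps}{\partial \eps}(x) \leq C d^6 \sum_{i=1}^n I_i(x)~, \qquad \text{where} \quad I_i = \int_{-b}^b \partial_i^4 f_\eps \cdot (b - |x_i|)^2\, dx_i~. \]
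\end{proposition}

\begin{proof}
We omit the subscript $\eps$ and assume that $h(x) > 0$, since otherwise the left-hand side vanishes. Let $v_i = \partial_i \ell$, and let $D_i$, $g_i$ be the quantities $D$, $g$ in the $i^{th}$ direction. Put $y_j = \eps^j \|\nabla^j P(x)\|$, so that $y_0 = |P(x)|$ and $y_{d+1} = 0$. Then
\[ M^4 = y_0^4 + \frac1d \sum_{j \geq 1} y_j^4~, \qquad \eps^4 \sum_i \|v_i\|^4 = y_1^4 + \frac1d \sum_{j \geq 2} y_j^4 \leq d M^4~. \]
These relations hold at every point of $\RR^n$, so Lemma~\ref{lem:edge} applies in each direction with $\omega = \eps d^{-1/4}$. It is therefore enough to prove that
\begin{equation}\label{eq:pointwise}
\frac{\partial \log f}{\partial \eps} \leq C d^5 \eps^3 \sum_i g_i~.
\end{equation}
With $L = M/h$ as before,
\[ \frac{\partial \log f}{\partial \eps} = K(4L - 1) \frac{\sum_j j y_j^4}{d \eps M^4} \leq \frac{4 K L d}{\eps} \min \left\{ 1,\; \frac{\eps^4 \sum_i \|v_i\|^4}{M^4} \right\}~. \]
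If $P(x) \geq 0$, then $L \leq 1$, and (\ref{eq:pointwise}) follows. If $P(x) < 0$, it suffices to show that
\begin{equation}\label{eq:defect}
\eps^4 \sum_i D_i \geq c\, d^{-4} M^4~.
\end{equation}
Let $\lambda = (\lambda_1, \ldots, \lambda_n)$ consist of the minimisers in the definitions of the $D_i$. Put $\vartheta = \eps \|\lambda\|$ and $e_j = |y_{j+1} - \vartheta y_j|$. By the triangle inequality and H\"older's inequality,
\[ \eps^4 \sum_i D_i \geq \frac1d \sum_{j=0}^d \eps^{4j+4} \|\nabla^{j+1} P - \lambda \otimes \nabla^j P\|^4 \geq \frac1d \sum_{j=0}^d e_j^4 \geq \frac{1}{d (d+1)^3} \Big( \sum_{j=0}^d e_j \Big)^4~. \]
If $\vartheta \leq 1$, then $y_{j+1} \leq y_j + e_j$ for all $j$. If $\vartheta \geq 1$, then $y_j \leq y_{j+1} + e_j$ for all $j$, and we recall that $y_{d+1} = 0$. In both cases $\max_j y_j \leq y_0 + \sum_j e_j$. But $y_0 < M/2$, because $P(x) < 0 < h(x)$. The formula for $M^4$ then gives $\max_j y_j \geq 0.9 M$. Thus $\sum_j e_j \geq 0.4 M$, and (\ref{eq:defect}) follows.
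\end{proof}

\subsubsection{}\label{s:proof}
The last ingredient is a family of measures which dominate a given law on functions with positive fourth derivative. They are the upper principal representations of the Markov--Krein theory \cite{KSt}.

\begin{lemma}\label{lem:quad}
Let $|\xi| \leq 1$ and $\Var \xi \geq c_0 > 0$. There are three-point probability measures $\pi_b$ on $[-b,b]$, $b_1 \leq b \leq b_2$, whose atoms and masses depend smoothly on $b$, such that $\pi_b(\{b\}), \pi_b(\{-b\}) \geq c$, and for every $\varphi \in C^4(\RR)$,
\[ \int \varphi\, d\pi_b - \EE \varphi(\xi) = \int_{-b}^b \varphi^{(4)} \kappa_b^0~, \qquad \frac{d}{db} \int \varphi\, d\pi_b = \int_{-b}^b \varphi^{(4)} \kappa_b~. \]
Here $\kappa_b^0, \kappa_b$ are non-negative functions with integral at most $C$, and $\kappa_b(s) \geq c (b - |s|)^2$. The constants depend only on $c_0$ and $\rho$.
\end{lemma}

\begin{proof}
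We use divided differences. Recall \cite{dB} that, if the knots $t_j$ are not all equal, then $\varphi[t_0, \ldots, t_4] = \int \varphi^{(4)} B$, where $B(s)$ is the same divided difference of $(\cdot - s)_+^3/6$. The spline $B$ has integral $1/24$, is positive between the extreme knots, and vanishes outside them.

Define $z \in [-1,1]$ by $\EE (b^2 - \xi^2)(\xi - z) = 0$, and let $\psi$ be the cubic polynomial which interpolates $\varphi$ at the nodes $-b,z,z,b$. By the choice of $z$, the number $\EE \psi(\xi)$ does not involve $\varphi'(z)$. It therefore equals $\int \varphi\, d\pi_b$ for a measure $\pi_b$ on $\{-b,z,b\}$ whose moments of order $0,1,2,3$ are those of $\xi$. Testing against $b^2 - s^2$ and $(b \pm s)(s - z)^2$, we see that $\pi_b(\{z\}) > 0$ and
\[ \pi_b(\{\pm b\}) = \frac{w_\pm}{2b (b \mp z)^2}~, \qquad w_\pm = \EE (b \pm \xi)(\xi - z)^2 \in [\rho c_0, 12]~. \]
The first identity follows from the error formula
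\[ (\varphi - \psi)(s) = \varphi[-b,z,z,b,s]\, (s^2 - b^2)(s - z)^2~. \]
For the second one, keep $\psi$ fixed while differentiating in $b$; its integral does not change. Since $\varphi - \psi$ vanishes at the atoms and has zero derivative at $z$, only the motion of the atoms $\pm b$ contributes, and
\[ \frac{d}{db} \int \varphi\, d\pi_b = w_+\, \varphi[-b,z,z,b,b] + w_-\, \varphi[-b,-b,z,z,b]~. \]
For $z < s < b$ the spline of the first term equals $\frac{(b-s)^2}{4b(b-z)^2} + O((b-s)^3)$, and the second spline behaves in the same way near $-b$. Both are positive on $(-b,b)$ and continuous in $(b,z,s)$. The lower bound on $\kappa_b$ follows by compactness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $t = 0$ and $P \neq 0$. We pass from $Y$ to $X$ through several intermediate laws, which we now define. Let $\chi_i, \chi_i'$ be symmetric signs, independent of each other and of $X$. For a small constant $\theta > 0$ put
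\[ \delta_i = \EE \eta^2 - \EE X_i^2~, \qquad \zeta_i = \theta \sqrt{\delta_i}\, \chi_i~, \qquad X' = X + \zeta~. \]
By Lemma~\ref{lem:mom}, $\delta_i = \Var \eta - \Var X_i \in [0,C]$. So $|X_i'| \leq 1$ and $\Var X_i' \geq \theta^2 \Var \eta$. Let $\pi_{i,b}$ be the measures of Lemma~\ref{lem:quad} for $X_i'$, and let
\[ \nu_{i,b} = (1 - \theta)\, \mathrm{Law}(X_i') + \theta\, \pi_{i,b}~, \qquad \nu_b = \nu_{1,b} \otimes \cdots \otimes \nu_{n,b}~. \]

If $\theta$ is small enough, both $X_i'$ and a variable with law $\nu_{i,b_2}$ are admissible. Indeed, by (\ref{eq:supp}) there is $\Lambda_0$ such that $e^{b_2 |\lambda|} \leq \frac12 \EE e^{\lambda \eta}$ for $|\lambda| \geq \Lambda_0$. For $|\lambda| \leq \Lambda_0$, the two Laplace transforms in question exceed that of $X_i$ by at most $C \theta (\delta_i \lambda^2 + \lambda^4)$, with $C$ independent of $\theta$, since $\pi_{i,b_2}$ and $X_i'$ share three moments. By (\ref{eq:mom}) and (\ref{eq:gap}), this is at most half of $\EE e^{\lambda \eta} - \EE e^{\lambda X_i}$ when $\theta$ is small. We fix such a $\theta$. For both laws, the number $\delta$ of Lemma~\ref{lem:step} is at most $\delta_i$.

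For parameters $\beta_i \geq 1$ and $\sigma_i \geq 0$ define $N > 0$ by
\begin{equation}\label{eq:N}
N(x)^4 = \sum_{T \subseteq \{1, \ldots, n\}} \Big( \prod_{i \in T} \beta_i \Big)\, \EE \left[ (\partial_T P)(x_1 + \sigma_1 \chi_1', \ldots, x_n + \sigma_n \chi_n') \right]^4~,
\end{equation}
where $\partial_T = \prod_{i \in T} \partial_i$. As a function of $s = x_i$ it has the form $\|u + sv\|$, and $\beta_i \|v\|^4$ is the sum of the terms in (\ref{eq:N}) with $i \in T$. Hence $N$ is a weight in each variable, and the corresponding ratios $\gamma_i = \|v\|/N$ satisfy
\begin{equation}\label{eq:sumgamma}
\sum_{i=1}^n \gamma_i(x)^4 \leq d~.
\end{equation}
Increasing $\beta_i$ by $\beta$ adds $\beta \|v\|^4$ to $N^4$. Changing $\sigma_i$ from $0$ to $\sqrt{\beta \delta_i}$ adds at least $6 \beta \delta_i \sum (u + sv)^2 v^2$. On the other hand, by (\ref{eq:weight}), for $|s| \leq 2$,
\begin{equation}\label{eq:absorb}
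p_4 N(s)^4 \leq 81 \|v\|^4~, \qquad p_2 N(s)^4 \leq 81 \sum u^2 v^2 \leq 162 \sum (u + sv)^2 v^2 + 648 \|v\|^4~.
\end{equation}

\smallskip\noindent
{\em Step 1: from $Y$ to $\nu_{b_2}$.} Start with $(\beta_i, \sigma_i) = (1,0)$ for all $i$. Then $P_+^k N^{-k} \leq 1_{\{P > 0\}}$. For $i = 1, \ldots, n$ in turn, replace the law of $Y_i$ by $\nu_{i,b_2}$, and change $(\beta_i, \sigma_i)$ to $(1 + \beta, \sqrt{\beta \delta_i})$, where $\beta$ is a large constant. Conditionally on the other coordinates, the first operation multiplies the expectation of $P_+^k N^{-k}$ by at most $1 + C(\delta_i p_2 + p_4)$, by Lemma~\ref{lem:step}. By (\ref{eq:absorb}), the second one divides it by at least as much. Thus, for the resulting function $N$ and $W = N^{-k}$,
\begin{equation}\label{eq:step1}
\int P_+^k\, W\, d\nu_{b_2} \leq \PP(P(Y) > 0)~.
\end{equation}

\smallskip\noindent
{\em Step 2: from $\nu_{b_2}$ to $\nu_{b_1}$.} Let $f = f_\eps$ with $\eps > 0$. By the Leibniz rule, (\ref{eq:weight}), (\ref{eq:interp}) and Young's inequality,
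\[ \partial_i^4 (f W) \geq \tfrac12 W \partial_i^4 f - C \gamma_i^4 f W~. \]
Fix all the coordinates except $x_i$, and let $b_1 \leq b \leq b_2$. On $[-b,b]$ the functions $W$ and $\gamma_i$ vary by bounded factors. The convex function $f$ attains its maximum at an endpoint, and both endpoints have $\nu_{i,b}$-mass at least $c$. So the kernels of Lemma~\ref{lem:quad} satisfy
\begin{align}
\int_{-b}^b \partial_i^4 (fW)\, \kappa_{i,b}\, dx_i &\geq \int \left( c\, W I_i - C \gamma_i^4 f W \right) d\nu_{i,b}~, \label{eq:kappa} \\
\int_{-b}^b \partial_i^4 (fW)\, \kappa^0_{i,b}\, dx_i &\geq - C p_4 \int f W\, d\nu_{i,b}~. \label{eq:kappa0}
\end{align}
Here $I_i \geq 0$ is the integral in Proposition~\ref{prop:grow}, which does not depend on $x_i$. These two inequalities hold, with the same constants, for all values of the parameters in (\ref{eq:N}).

Let $0 < \eps_1 \leq 1$. For $0 \leq t \leq 1$ put $\eps = \eps_1 t$, $b = b_2 - \rho t$ and $\Phi(t) = \int f_\eps W\, d\nu_b$. The function $\Phi$ is continuous on $[0,1]$ and differentiable on $(0,1)$. By Lemma~\ref{lem:quad}, Proposition~\ref{prop:grow}, (\ref{eq:kappa}) and (\ref{eq:sumgamma}),
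\begin{align*}
\Phi'(t) &= \eps_1 \int \frac{\partial f_\eps}{\partial \eps}\, W\, d\nu_b - \rho \theta \sum_i \int \left( \int_{-b}^b \partial_i^4 (f_\eps W)\, \kappa_{i,b}\, dx_i \right) d\nu_b \\
&\leq (C d^6 \eps_1 - c) \int W \sum_i I_i\, d\nu_b + C d\, \Phi(t)~.
\end{align*}
Choose $\eps_1 = c_1 d^{-6}$, with $c_1$ so small that the first term is non-positive. Then, by (\ref{eq:step1}),
\[ \Phi(1) \leq e^{Cd} \Phi(0) \leq 81^K e^{Cd}\, \PP(P(Y) > 0)~. \]

\smallskip\noindent
{\em Step 3: from $\nu_{b_1}$ to $X'$.} For $i = 1, \ldots, n$ in turn, replace $\nu_{i,b_1}$ by the law of $X_i'$, and increase $\beta_i$ by a large constant. Conditionally on the other coordinates, the first operation multiplies the expectation of $f_{\eps_1} N^{-k}$ by at most $1 + C p_4$, by Lemma~\ref{lem:quad} and (\ref{eq:kappa0}). By (\ref{eq:absorb}), the second one compensates for this. Write $M = M_{\eps_1}$ and $H = f_{\eps_1}^{1/k} = (M + 2P)_+^{4/3} M^{-1/3}$. We have shown that
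\begin{equation}\label{eq:step3}
\EE \left( \frac{H(X')}{N(X')} \right)^k \leq C^d\, \PP(P(Y) > 0)~,
\end{equation}
where now $1 \leq \beta_i \leq C$ and $\sigma_i^2 = \beta \delta_i$.

\smallskip\noindent
{\em Step 4: from $X'$ to $X$.} Fix a point $x$ with $P(x) \geq 0$. In this step, functions are evaluated at $x + \zeta$, and $\EE$ is the expectation over $\zeta$. Since $y_+^{4/3} \geq (4y - 1)/3$ for all real $y$, we have $H \geq M + \frac83 P$. Also $\EE P = P(x) \geq 0$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
0 < \EE M \leq \EE H \leq \left( \EE (H/N)^k \right)^{1/k} \left( \EE N^4 \right)^{1/4}~.
\end{equation}
The $L^1$, $L^2$ and $L^4$ norms of a polynomial of degree at most $d$ in symmetric signs agree up to a factor $C^d$, by Bonami's inequality \cite[Chapter 9]{O}. Adding $\sigma_i \chi_i'$ to $\zeta_i$ multiplies its variance by $1 + \beta/\theta^2$. By orthogonality, doing this for all $i$ multiplies the second moment of $\partial_T P$ by at most $C^d$. Hence
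\begin{equation}\label{eq:Nbound}
\left( \EE N^4 \right)^{1/4} \leq C^d \Big( \sum_T \left( \EE |\partial_T P| \right)^4 \Big)^{1/4} \leq C^d\, \EE \Big( \sum_T (\partial_T P)^4 \Big)^{1/4}~.
\end{equation}
The last expectation is at most $d^{1/4} \eps_1^{-d}\, \EE M$. Comparing with (\ref{eq:holder}), we obtain $\EE (H/N)^k \geq (2d)^{-Cd}$ whenever $P(x) \geq 0$. Averaging over $x = X$ and using (\ref{eq:step3}), we arrive at (\ref{eq:main}).

\smallskip
Under the additional assumption on the variances, $\delta_i \geq c$ for all $i$, and Steps 2 and 3 can be omitted. Step 1, applied to the laws of the $X_i'$, gives (\ref{eq:step3}) with $P_+$ in place of $H$. In the notation of Step 4, orthogonality shows that
\[ \sum_T \EE (\partial_T P)^2 = \sum_S (\partial_S P)(x)^2 \prod_{i \in S} (1 + \theta^2 \delta_i) \leq C^d \sum_S (\partial_S P)(x)^2 \prod_{i \in S} \theta^2 \delta_i = C^d\, \EE P^2~. \]
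By (\ref{eq:Nbound}) and Bonami's inequality, $(\EE N^4)^{1/4} \leq C^d\, \EE |P| \leq 2 C^d\, \EE P_+$ when $P(x) \geq 0$. H\"older's inequality now gives $\EE (P_+/N)^k \geq C^{-d}$, and we conclude as before.
\end{proof}

\subsubsection{}\label{s:cor}
We now specialise to the Gaussian law.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We apply Theorem~\ref{thm:main} with $\eta$ standard Gaussian and $J = [-2,2]$, and need to check (\ref{eq:gap}) with a universal $\alpha$. This is clear if $X_i = 0$. Otherwise, by convexity, $\EE e^{\lambda X_i} \leq e^{\psi(\lambda)}$, where $e^\psi$ is the Laplace transform of the centred law on the endpoints of the interval containing $X_i$. Here $\psi''(\lambda) = 1 - \tanh^2(\lambda + a)$ for some real $a$. Thus
\[ \frac{\lambda^2}{2} - \psi(\lambda) = \int_0^\lambda (\lambda - s) \tanh^2(s + a)\, ds \geq c \min(\lambda^4, 1)~, \]
because $|s + a| \geq |\lambda|/8$ on at least half of the segment between $0$ and $\lambda/2$. This implies (\ref{eq:gap}).
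\end{proof}

For a general bounded law, Theorem~\ref{thm:main} identifies the critical variance of a dominating Gaussian. It is the same in every degree.

\begin{corollary}\label{cor:sigma}
Let $X_1, X_2, \ldots$ be independent copies of a bounded centred random variable, and let
\[ \sigma_*^2 = \sup_{\lambda \neq 0} \frac{2}{\lambda^2} \log \EE e^{\lambda X_1}~. \]
If $\sigma > \sigma_*$, there is $C$, depending only on $\sigma$ and the law of $X_1$, such that
\[ \PP(P(X) \geq t) \leq C^d\, \PP(P(\sigma G) \geq t) \]
for all $n$, $d$, $t$ and all multilinear $P$ of degree at most $d$. If $0 < \sigma < \sigma_*$, there is no such constant, even for $d=1$.
\end{corollary}

\begin{proof}
Let $\eta = \sigma G_1$. If $\sigma > \sigma_*$, then $\EE e^{\lambda X_1} \leq e^{-(\sigma^2 - \sigma_*^2) \lambda^2/2}\, \EE e^{\lambda \eta}$ and $\Var X_1 \leq \sigma_*^2$, so the last assertion of Theorem~\ref{thm:main} applies. If $\sigma < \sigma_*$, then (\ref{eq:nec}) fails.
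\end{proof}

Returning to the cube, we find that each quantile of $P(X)$ exceeds its Gaussian counterpart by at most a bounded number of the steps in (\ref{eq:KS}).

\begin{corollary}\label{cor:quantile}
Let $X$ be uniform on $\{-1,1\}^n$, and let $P$ be a non-constant multilinear polynomial of degree at most $d$. Let $a_r$ and $a_r^G$ be $e^{-r}$-quantiles of $P(X)$ and $P(G)$. Then for all $r \geq 1$,
\[ a_r \leq a^G_{r + C d \log 2d} \leq a_r^G + C_d\, r^{\frac d2 - 1} \|P(X)\|_2~, \]
where $C$ is universal and $C_d$ depends only on $d$.
\end{corollary}

\begin{proof}
The first inequality follows from (\ref{eq:gauss}) with $t = a_r$, after increasing $C$. The law of $P(G)$ has connected support, so its quantiles are unique. Substituting normalised sums of signs into $P$, which preserves its degree and its $L^2$ norm, and using the central limit theorem, we see that the $a_r^G$ satisfy the bound (\ref{eq:KS}) of \cite{KS}. Applying this bound $\lceil C d \log 2d \rceil$ times gives the second inequality.
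\end{proof}

\begin{remark}
We do not know whether $(2d)^{Cd}$ can be replaced by $C^d$ in Theorem~\ref{thm:gauss}. The loss comes only from the factor $d^6$ in Proposition~\ref{prop:grow}. Nor do we know whether the comparison in Corollary~\ref{cor:sigma} always holds at $\sigma = \sigma_*$, with some factor independent of $n$, $P$ and $t$ for each $d$. Theorem~\ref{thm:main} leaves out the cases in which the two Laplace transforms meet at some $\lambda \neq 0$ or have the same first four derivatives at the origin. It also does not cover unbounded $X_i$.
\end{remark}

\end{document}
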